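# Optimal Pruning with More Than Two Tree Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** — The pruning algorithm of Chou, Lookabaugh, and Gray trades one monotonic tree functional against another. The subtrees it finds are nested, so a tree with $N$ interior nodes has at most $N+1$ of them. With $d>2$ functionals nesting fails, and we ask how many subtrees can then be vertices of the lower convex hull. For any tree and any $d$ affine functionals there are at most $(2N)^{3.33(d-1)}$ such vertices, and for a complete binary tree at most $(N+1)^{2(d-1)}$. The first bound extends to all polytopes built from points by Minkowski sums and convex hulls of unions, which answers a question of Eppstein. For three functionals we determine the order of the worst case on complete trees. It is $\Theta(N^2)$ when nodes have three or more children, but $\Theta(N^2\log N)$ when they have two. The latter order is attained by a tree-structured vector quantizer pruned for squared error and two suitably chosen average costs.

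## I. INTRODUCTION

A two-bit tree-structured quantizer divides its input range into a left and a right cell, and may then divide each cell again. Suppose that the first division is always worth making and that the left cell has probability $3/4$. Suppose also that dividing the left cell lowers the average distortion by two units, while dividing the right cell lowers it by one. A designer who pays only for rate divides the right cell first, since it returns $4$ units per bit against $8/3$. A designer who pays only for memory divides the left cell first, since either division costs one codeword. When both rate and memory have prices, each of the two three-level quantizers is optimal for some prices, and neither is a subtree of the other.

This cannot happen when only two monotonic quantities are traded. Extending the work of Breiman, Friedman, Olshen, and Stone [2], Chou, Lookabaugh, and Gray [1] showed that the vertices of the lower convex hull then come from a nested sequence of subtrees. They list many functionals of interest, including average length, entropy, number of leaves, average cost, and distortion, but optimize them two at a time. The question studied here is how many subtrees a designer must keep in order to be ready for every set of prices on $d$ functionals at once.

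For $d=2$ the answer is linear in the size $N$ of the tree even without monotonicity, as shown by Carlson and Eppstein [3] (see also [4], [5]). For larger $d$ the natural guess is $N^{d-1}$. This is the order of the number of cells cut out by $N$ hyperplanes in the space of prices, and so it is correct when the splits are independent. By a theorem of Montúfar, Ren, and Zhang [6], it is also an upper bound for the bit allocation trees of [1], which consist of parallel chains. For general trees the best earlier bounds known to us are quasi-polynomial for fixed $d$. They follow from bounds for multicriteria shortest paths [7] or, for complete trees, from counting level by level as in rectifier networks [8]. Eppstein [4, Secs. 1.4 and 2] left open whether a polynomial bound holds for $d>2$. The exact order of growth does not seem to have been considered.

We prove a polynomial bound for every fixed $d$, and we show that the natural guess is false for every $d\ge3$. On a complete binary tree with three functionals, the worst case has order exactly $N^2\log N$.

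Our upper bounds start from the principle that an overlay of many convex partitions of $\mathbb R^n$ is controlled by the overlays of $n$ at a time. Versions of it appear in [6], [9], [10]. We apply it at every stage of a recursion, so that the exponent does not compound. The lower bound comes from a convex polygon whose number of sides is nearly quadrupled whenever the tree is doubled.

Section II states the results, and Section III fixes notation. Section IV treats any number of functionals and Section V treats three. Section VI contains applications. Four geometric lemmas are proved in the Appendix.

## II. EXTREME SUBTREES

Let $T$ be a finite rooted tree with $N\ge1$ interior nodes. We identify a pruned subtree with the set $S$ of nodes that it splits. Thus a *subtree* is a set of interior nodes closed under taking ancestors, and $S=\emptyset$ represents the root alone. An affine tree functional, in the sense of [1], has the form
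$$u(S)=u(\emptyset)+\sum_{t\in S}\Delta u(t).$$
It is increasing if all $\Delta u(t)\ge0$ and decreasing if all $\Delta u(t)\le0$.

Let $u_1,\dots,u_d$ be affine, with $d\ge2$, and put $n=d-1$. For $\lambda\in\mathbb R^n$ consider the Lagrangian
$$J(S,\lambda)=u_d(S)+\lambda_1u_1(S)+\dots+\lambda_nu_n(S).$$
Call $S$ *extreme* if it is the unique minimizer for some $\lambda$. Let $K_d(T)$ be the largest number of extreme subtrees over all choices of $d$ affine functionals.

A *lower vertex* of the convex hull of the points $(u_1(S),\dots,u_d(S))$ is a point of the hull that uniquely minimizes $J$ for some $\lambda$. Distinct extreme subtrees give distinct lower vertices. Conversely, choose one such $\lambda$ for each lower vertex. A small perturbation of $u_d$ makes the minimizing subtree at each chosen $\lambda$ unique, and these subtrees are distinct. Hence $K_d(T)$ is also the largest possible number of lower vertices. As in [1], points above the convex hull are not counted.

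*Theorem 1:* For every tree $T$ and every $d\ge2$,
$$K_d(T)\le(2N)^{(d-1)\log_210}.$$

For shallow trees the next bound is better.

*Theorem 2:* For every tree $T$ and every $d\ge 2$, $K_d(T)$ is at most the number of subtrees that split no more than $d-1$ nodes at each depth. In particular, $K_d(T)\le(N+1)^{2(d-1)}$ if $T$ is a complete binary tree.

When $d=2$ the subtrees counted in Theorem 2 are paths, and there are exactly $N+1$ of them.

*Theorem 3:* Let $T$ be the complete $q$-ary tree of depth $h\ge2$. If $q=2$, so that $N=2^h-1$, then
$$\frac{(h-3)\,4^h}{128}\le K_3(T)\le4h\,4^h.$$
If $q\ge3$, then $N^2/8\le K_3(T)\le48N^2$. Both lower bounds remain valid if $u_1$ and $u_2$ must be increasing, $u_3$ decreasing, and the multipliers positive.

*Corollary 1:* For fixed $d$, complete binary trees satisfy
$$K_d(T)=\Omega\big(N^{d-1}(\log N)^{\lfloor(d-1)/2\rfloor}\big).$$

## III. GAINS AND GENERAL POSITION

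The *gain* of an interior node is the affine function
$$w_t(\lambda)=-\Delta u_d(t)-\sum_{i\le n}\lambda_i\,\Delta u_i(t).$$
Every assignment of affine functions to the interior nodes arises in this way, and we call such an assignment a *weighting*. Write $w(S)=\sum_{t\in S}w_t$, and $w(S,\lambda)$ for its value at $\lambda$. A subtree is *best* at $\lambda$ if it maximizes $w(S,\lambda)$. An extreme subtree remains extreme under small changes of the weighting.

Let $g_t(\lambda)$ be the largest gain of a nonempty subtree of the branch at $t$. This function is convex, and
$$g_t=w_t+\sum_c\max(0,g_c),\tag{1}$$
where $c$ runs over the interior children of $t$. The best subtrees are obtained from the root downward. A node that has been reached is split if $g_t>0$, is not split if $g_t<0$, and may be treated either way if $g_t=0$.

When $n=2$, call a weighting *generic* if its $3N$ coefficients are algebraically independent over the rationals. Generic weightings are dense. For an integer vector $\alpha$ write $w(\alpha)=\sum_t\alpha_tw_t$. A generic weighting has the following two properties.

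**(G1)** If $\alpha,\beta$ are linearly independent, so are the gradients of $w(\alpha)$ and $w(\beta)$. If $\alpha,\beta,\gamma$ are linearly independent, then $w(\alpha),w(\beta),w(\gamma)$ have no common zero.

**(G2)** At most two of the functions $g_t$ vanish at any point. Hence no point has more than four best subtrees.

Property (G1) holds because the relevant determinants are nonzero integer polynomials in the coefficients. For (G2), a zero of $g_t$ is a zero of $w(S)$ for some set $S$ with top node $t$. Three sets with different top nodes have independent indicator vectors, since a top node of least depth belongs to only one of the sets and the other two sets are distinct.

## IV. ANY NUMBER OF FUNCTIONALS

A labeling of a finite set $\Lambda\subset\mathbb R^n$ is *convex* if its label classes have pairwise disjoint convex hulls. For example, suppose that finitely many affine functions have a unique maximizer at each point of $\Lambda$. Labeling each point by that maximizer gives a convex labeling.

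Lemma 1 of the Appendix says that every real function of several convex labelings is a sum of functions, each depending on at most $n$ of them.

### A. Proof of Theorem 2

Form $\Lambda$ by choosing, for each extreme subtree, one point where it is uniquely best. Perturb the constant terms of the gains slightly, so that different sets of nodes have different gains at every point of $\Lambda$. The branch at $t$ then has a unique best subtree $S_t(\lambda)$, possibly empty, and $S_t$ is a convex labeling.

For a set $U$ of interior nodes of equal depth, let $V(U)$ be the space of real functions on $\Lambda$ that depend only on $(S_t)_{t\in U}$. Let $U^+$ be the set of interior children of members of $U$. The number we seek is $\dim V(\{\text{root}\})$.

Let $x_t$ be the indicator of $S_t\neq\emptyset$. When $x_t=1$, the subtree $S_t$ consists of $t$ and the best subtrees of its children. Every function of $S_t$ is therefore a constant plus $x_t\psi$, with $\psi\in V(\{t\}^+)$. Multiplying at most $n$ such functions and applying Lemma 1 gives
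$$V(U)\subseteq\sum_{I\subseteq U,\ |I|\le n}\Big(\prod_{t\in I}x_t\Big)V(I^+).$$
Consequently
$$\dim V(U)\le\sum_{I\subseteq U,\ |I|\le n}\dim V(I^+),\qquad \dim V(\emptyset)=1.$$
The same recursion, with equality, counts the subtrees that split at most $n$ nodes at each depth. In a binary tree of depth $h$ there are at most $2^{2n}$ choices at each depth, and so at most $4^{nh}$ such subtrees. ∎

### B. Proof of Theorem 1

A deep tree must first be rebalanced, and for this we use a larger class of problems. A *formula* with $s$ inputs is an expression built from $s$ affine functions on $\mathbb R^n$ by the binary operations $+$ and $\max$. Each occurrence of a function counts as a separate input. By distributivity a formula is a maximum of *terms*, each of which is the sum of a set of inputs.

By (1), $\max(0,g_{\rm root})$ is a formula with $2N$ inputs whose terms correspond to the subtrees. It therefore suffices to prove the following.

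*Proposition 1:* In a formula with $s$ inputs, at most $s^{n\log_210}$ terms are uniquely maximal at some point.

*Proof:* Choose one point for each such term. After a small perturbation, different sets of inputs have different sums at each chosen point. We consider only finite sets $\Lambda$ and formulas with this property, so that each formula labels $\Lambda$ convexly by its maximal term.

Let $A(r)$ be the largest number of joint labels of at most $n$ formulas, each having fewer than $2^{r+1}$ inputs. Then $A(0)=1$. We show that
$$A(r)\le10^nA(r-1).\tag{2}$$

We use Brent's decomposition [13]. In a formula $F$ with $s\ge2$ inputs, take a minimal subformula $G$ with more than $s/2$ inputs. Its two operands $G_1,G_2$ have at most $s/2$ inputs each. We can write
$$F=\max(F_0,\ F_1+G),$$
where each of $F_0,F_1$ is absent or is a formula using each input outside $G$ at most once. To see this, start from $F_0=-\infty$ and $F_1=0$, and climb from $G$ to the top of $F$. Adding an operand $H$ replaces $(F_0,F_1)$ by $(F_0+H,F_1+H)$. Taking a maximum with $H$ replaces it by $(\max(F_0,H),F_1)$. These steps preserve the set of terms.

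Thus $F$ has one of the forms
$$\max(F_0,\ F_1+G_1+G_2),\qquad \max(F_0,\ F_1+G_1,\ F_1+G_2),$$
in which all four smaller formulas have at most $s/2$ inputs. Call the arguments of the outer maximum the *alternatives* of $F$. Give weight $2^k$ to an alternative involving $k$ smaller formulas. The total weight is at most $2+8=10$ in the first case and $2+4+4=10$ in the second.

Now take at most $n$ formulas with fewer than $2^{r+1}$ inputs each. Those with one input have constant labels and may be discarded. Fix an alternative for each of the others, and suppose that these alternatives involve $k$ smaller formulas in all. At the points where the chosen alternatives are maximal, the joint label is determined by the labels of the $k$ smaller formulas. By Lemma 1, these take at most $2^kA(r-1)$ joint values. Summing over the choices of alternatives proves (2). Taking $r=\lfloor\log_2s\rfloor$ proves the proposition. ∎

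## V. THREE FUNCTIONALS

In this section $n=2$ and the tree is complete. An interior node has *level* $j$ if its branch has depth $j$, so there are $q^{h-j}$ nodes of level $j$. The *region* of an extreme subtree is the closed convex set on which it is best. Subsections A–D prove Theorem 3.

### A. The Upper Bound

We may assume that the weighting is generic. The set $\Gamma_t=\{g_t=0\}$ is the boundary of the convex polygon $\{g_t\le0\}$, which may be empty or unbounded. Different nonempty sets $S$ give different lines $w(S)=0$, by (G1). Three distinct sets containing $t$ have independent indicator vectors, so no three of the lines defining this polygon are concurrent. In particular the polygon, if nonempty, has an interior. We first bound its number of sides.

Call a finite set *round* if it lies on the boundary of a compact convex set with nonempty interior. Consider a branch of level $j$ and a round set at each point of which its best nonempty subtree is unique. Let $L_j$ be the largest number of different subtrees that can occur in this way. Then $L_1=1$.

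For $j\ge2$, the best subtree of each child is also unique at these points. It takes at most $L_{j-1}+1$ values, counting the empty subtree. By Lemma 2, it changes at most $2L_{j-1}$ times in one circuit of the round set. The best nonempty subtree of the parent changes only when the best subtree of some child does. Hence
$$L_j\le2qL_{j-1},\qquad\text{so}\qquad L_j\le(2q)^{j-1}.$$
Choosing a point in the relative interior of each side of $\Gamma_t$ gives a round set with distinct labels. Thus $\Gamma_t$ has at most $(2q)^{j-1}$ sides when $t$ has level $j$.

If $s\ne t$, each side of $\Gamma_s$ meets the convex curve $\Gamma_t$ at most twice. Charge each pair of nodes to one of smaller level. Fewer than $2q^{h-j}$ nodes have level at least $j$, so the number of points lying on two curves is at most
$$\sum_{j=1}^hq^{h-j}\cdot2q^{h-j}\cdot2(2q)^{j-1}=4q^{2h-2}\sum_{j=1}^h\Big(\frac2q\Big)^{j-1}.\tag{3}$$
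This equals $h4^h$ for $q=2$ and is at most $12N^2$ for $q\ge3$.

Since $h\ge2$, the gradients of the functions $w(S)$ are not collinear. Hence no region contains a line, and every region has a vertex. At a vertex there are at least three best subtrees, so two of the $g_t$ vanish there. By (G2) such a point belongs to at most four regions. Multiplying (3) by four gives both upper bounds.

### B. A Polygon with Quadratically Many Sides

For $q=2$, all levels contribute equally to (3). To show that this can really happen, we first need curves $\Gamma_t$ with on the order of $4^j$ sides.

The idea is to superpose a polygon and a copy of it in which every side is slightly tilted about its midpoint. The two cross once on every side and once near every corner. The tilt is produced by a second weighting $v$, which acts as a sawtooth along the polygon. Sawtooth functions are familiar from deep networks [14], where they are made by subtracting and reusing intermediate results. Recursion (1) allows neither operation, so the sawtooth is carried by the perturbation and has to be rebuilt at each level.

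Write $\lambda=(x,z)$, and let $B_j$ be the complete binary tree of depth $j$. A pair $(w,v)$ of weightings of $B_j$ is a *sawtooth with $e$ teeth and tolerance $\tau$* if there are points $p_0,\dots,p_e$ and distinct nonempty subtrees $S_1,\dots,S_e$ with the following properties.

1. At $p_i$, the subtrees $S_i$ and $S_{i+1}$ have $w$-gain zero and all other nonempty subtrees have negative $w$-gain. At $p_0$ only $S_1$, and at $p_e$ only $S_e$, has gain zero.
2. Each $w(S_i)$ is nonconstant, and $w(S_i),w(S_{i+1})$ have linearly independent gradients for $0<i<e$.
3. For $1\le i\le e$, we have $|v(S_i,p_{i-1})+1|<\tau$ and $|v(S_i,p_i)-1|<\tau$.

The points $p_1,\dots,p_{e-1}$ are its *corners*. They are distinct by property 1.

Given $\eta>0$, define the *double* $(w',v')$ on $B_{j+1}$ by the following table.

| | root | left branch | right branch |
|---|---|---|---|
| $w'$ | $-\eta$ | $w^L=w$ | $w^R=w+3\eta v$ |
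| $v'$ | $0$ | $3v+w^L/\eta$, plus $1$ at the top node | $3v-w^R/\eta$, minus $1$ at the top node |

Lemma 3 shows that if $\tau\le1/2$ and $\eta$ is small enough, the double is a sawtooth with $4e-1$ teeth and tolerance $6\tau$.

On $B_1$ take $w^1=z$ and $v^1=x$, with $p_0=(-1,0)$ and $p_1=(1,0)$. This is a sawtooth with one tooth and tolerance $6^{-h}$. Doubling with small parameters $\eta_1,\dots,\eta_{h-1}$ gives sawteeth $(w^j,v^j)$ on $B_j$ for $j\le h$, all with tolerance at most $1/6$. The number of corners of $w^j$ is
$$c_j=\tfrac23(4^{j-1}-1),$$
which is at least $4^j/8$ for $j\ge2$. By induction, both $w^j$ and $v^j$ assign constant functions to all nodes above level 1.

### C. Counting the Regions

The final tree will contain many nearly identical copies of $w^j$. We arrange that every two of them produce a crossing near every corner of $w^j$, and that no ancestor prunes this crossing away. Let $G_j$ denote $g_{\rm root}$ for the weighting $w^j$.

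The parameters $\eta_j$ are chosen in order. Suppose that $\eta_j$ has been fixed, and let $p=p_i$ be a corner of $w^j$. Using $S_i$ in the right branch and nothing in the left shows that
$$G_{j+1}(p)\ge\eta_j\big(3v^j(S_i,p)-1\big)>0.$$
Choose a closed disc $D_p$ centered at $p$ on which $G_{j+1}>0$ and on which every nonempty subtree other than $S_i,S_{i+1}$ has negative $w^j$-gain. Apply Lemma 4 to the functions $0$, $w^j(S_i)$, $w^j(S_{i+1})$. It gives an open neighborhood $\mathcal N_p$ of $w^j$ with this property: for any two weightings in $\mathcal N_p$, there is a point of $D_p$ at which each has at least two best subtrees.

Call a weighting of $B_k$ *good* if every node of level 1 has a positive coefficient of $z$ and if, for every $j<k$ and every corner $p$ of $w^j$:

- (i) $g_t>0$ on $D_p$ for every node $t$ of level greater than $j$;
- (ii) the branch at every left child of level $j$ has its weighting in $\mathcal N_p$.

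Goodness is an open condition, and $w^1$ is good. Suppose that $w^k$ is good. As $\eta_k\to0$, both branches of $w^{k+1}$ tend to $w^k$, and $G_{k+1}\ge G_k-\eta_k$. For small $\eta_k$, therefore, $w^{k+1}$ satisfies the condition at level 1 and the conditions for $j<k$. It satisfies those for $j=k$ by the choice of the new discs. The corners of $w^k$ are zeros of $G_k$, so by (i) they lie outside all earlier discs. We can thus take all the discs to be disjoint.

Finally, perturb $w^h$ to a good generic weighting in which *every* node has a positive coefficient of $z$. This is possible because those coefficients are zero above level 1.

There are $m_j=2^{h-j-1}$ left children of level $j$. Take two of them and a corner $p$ of $w^j$. By (ii), there is a point of $D_p$ where both branches have two best subtrees. By (i), all their ancestors are split there, so the whole tree has four best subtrees. By (G2), exactly two functions $g_t$ vanish at this point, one in each branch. The point therefore determines the disc and the pair of branches.

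Near this point the best subtree is decided by the signs of two functions $w(\alpha)$ and $w(\beta)$, where $\alpha$ and $\beta$ are nonzero and supported in the two branches. By (G1), four regions meet there as the quadrants of two crossing lines. Fix a linear height function that is nonconstant on every side of every region. The point is then the unique lowest point of one of the four regions. Different points give different regions, so
$$K_3(B_h)\ge\sum_{j=2}^{h-2}c_j\binom{m_j}2\ge\sum_{j=2}^{h-2}\frac{4^j}8\cdot\frac{4^{h-j}}{16}\ge\frac{(h-3)4^h}{128}.$$

For $q\ge3$, give the $m=q^{h-1}>N/2$ nodes of level 1 gains $z+\beta_tx+\gamma_t$ whose zero lines are in general position. Give all other nodes gain $1$. The regions are the $1+m+\binom m2\ge N^2/8$ cells of the line arrangement. A small perturbation again makes all coefficients of $z$ positive.

### D. Monotonic Functionals

In both constructions $w_t=\alpha_tz+\beta_tx+\gamma_t$ with $\alpha_t>0$. Substituting $x=\lambda_1-\lambda_2$ and $z=C-M(\lambda_1+\lambda_2)$ gives
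$$w_t=(\gamma_t+C\alpha_t)-(M\alpha_t-\beta_t)\lambda_1-(M\alpha_t+\beta_t)\lambda_2.$$
Choose one interior point in each region. If $M$ and then $C$ are large enough, all three expressions in parentheses are positive, and all the chosen points have $\lambda_1,\lambda_2>0$. This completes the proof of Theorem 3. ∎

To prove Corollary 1, take $\lfloor n/2\rfloor$ branches at depth $\lceil\log_2d\rceil$. Place the binary construction in each, using a separate pair of multipliers. If $n$ is odd, give the level-1 nodes of one further branch gains $\gamma_t-\lambda_n$ with distinct $\gamma_t$. Give all remaining nodes gain $1$. The branches are then optimized independently, and their numbers of extreme subtrees multiply. ∎

## VI. APPLICATIONS

### A. Listing the Convex Hull

Theorem 1 yields a replacement for the algorithm of [1]. Work from the leaves upward, keeping one subtree for each lower vertex of each branch. At a node $t$, combine the lists of the children one at a time by forming all pairs. Then add $t$ to each subtree and include the empty subtree. After each operation, merge duplicate points and use linear programming to discard the candidates that are not lower vertices.

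The procedure is correct because a lower vertex of a sum is a sum of lower vertices, and a lower vertex of the hull of a union is a lower vertex of one of its parts. Every retained list comes from a formula with at most $2N$ inputs, so Proposition 1 bounds its length. For fixed $d$ and rational data the running time is therefore polynomial.

### B. Tree-Structured Vector Quantization

Suppose that a complete binary quantizer is pruned for distortion, rate, and memory together. By Theorem 3, a list of $O(N^2\log N)$ subtrees contains a minimizer of the Lagrangian for every choice of prices. For a complete quadtree, $O(N^2)$ suffice.

The binary lower bound can be realized by an actual quantizer. Let $\delta_t=-\Delta u_3(t)>0$, let $P(t)=2^{-\operatorname{depth}(t)}$, and let the vectors $\mathbf e_t$ be orthonormal in $\mathbb R^N$. Choose a path from the root to a leaf uniformly at random, and set
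$$X=\sum_t\pm\sqrt{\delta_t/P(t)}\;\mathbf e_t.$$
The sum is over the interior nodes of the path, and the signs record its turns. The centroid of a node is the partial sum over its proper ancestors. Nearest-centroid encoding follows the chosen path, and splitting $t$ lowers the mean squared error by exactly $\delta_t$. If the test at $t$ has two costs, $\Delta u_1(t)/P(t)$ and $\Delta u_2(t)/P(t)$, then $u_1$ and $u_2$ are average costs.

These costs are chosen freely. We do not claim that the logarithm occurs for the particular pair consisting of average length and number of leaves.

### C. Minkowski Sums and Hulls of Unions

Eppstein [4, Sec. 2] asks for a polynomial bound, with exponent linear in the dimension, on polytopes formed by mixing Minkowski sums with convex hulls of unions.

*Corollary 2:* Let a polytope in $\mathbb R^d$, $d\ge2$, be given by an expression in these two operations with $s$ occurrences of points. Then it has at most $2s^{(d-1)\log_210}$ vertices. In $\mathbb R^3$ it can have $\Omega(s^2\log s)$ vertices.

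*Proof:* The support function is a formula with $s$ inputs. Each vertex is exposed by an open cone of directions, and hence by a direction whose last coordinate is $1$ or $-1$. Break ties as in Section II and apply Proposition 1 on each of these two hyperplanes. The lower bound follows from Theorem 3 and (1). ∎

## VII. CONCLUSIONS

When more than two affine functionals are traded, the extreme subtrees are no longer nested, but for fixed $d$ their number remains polynomial in the size of the tree. The hierarchy can nevertheless produce more trade-offs than the same number of independent decisions. For three functionals on a complete binary tree, the worst-case excess is a factor of order exactly $\log N$. It is only a constant factor on complete trees of higher degree.

Two gaps remain. For $d\ge4$ on complete binary trees, we have located the exponent only between $d-1$ and $2(d-1)$. For $d=3$, we do not know whether an unbalanced tree can exceed order $N^2\log N$.

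## APPENDIX

Lemma 1 is a form of the overlay principle of [6], [9], [10]. For hyperplanes it is a theorem of Varchenko and Gelfand [11]. Its use of Helly's theorem is standard in generalized linear programming [12]. Lemma 2 is the cyclic form of a bound of Davenport and Schinzel [15].

*Lemma 1:* Let $f_1,\dots,f_k$ be convex labelings of a finite set $\Lambda\subset\mathbb R^n$. For $I\subseteq\{1,\dots,k\}$, let $V_I$ be the space of real functions on $\Lambda$ depending only on $(f_i)_{i\in I}$, so that $\dim V_I$ is the number of joint labels. Then
$$V_{\{1,\dots,k\}}=\sum_{|I|\le n}V_I.$$

*Proof:* For each joint label $a=(a_1,\dots,a_k)$ that occurs, let $C_i(a)$ be the convex hull of $f_i^{-1}(a_i)$. Let $p(a)$ be the unique point of $\bigcap_iC_i(a)$ nearest the origin. Since the labelings are convex, $a\ne b$ implies $p(a)\ne p(b)$.

There is a set $I(a)$ of at most $n$ indices such that $p(a)$ is also the nearest point of $\bigcap_{i\in I(a)}C_i(a)$. If $p(a)=0$, take the empty set. Otherwise the sets $C_i(a)$ and the open ball of radius $|p(a)|$ about the origin have no common point. By Helly's theorem, some $n+1$ or fewer of them have no common point. The ball must be one of these, and the others give $I(a)$.

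Let $\chi_a\in V_{I(a)}$ be the indicator that $f_i=a_i$ for all $i\in I(a)$. It equals one on the class of $a$. If it equals one on the class of some $b\neq a$, then $p(b)\in\bigcap_{i\in I(a)}C_i(a)$, and so $|p(b)|>|p(a)|$. When the classes are ordered by $|p(\cdot)|$, the functions $\chi_a$ therefore form a triangular system with unit diagonal. They are a basis of $V_{\{1,\dots,k\}}$. ∎

*Lemma 2:* A convex labeling of a round set with $m$ labels changes at most $2(m-1)$ times in one circuit.

*Proof:* Two different labels cannot occur in the cyclic order $a,b,a,b$, since the two chords would meet. Suppose $m\ge2$. Then some label occupies a single run. Otherwise, take two runs with the same label and as few runs as possible between them. A label occurring between them has a second run either inside that arc, contradicting minimality, or outside it, giving $a,b,a,b$. Deleting a label that has a single run removes at most two changes, and the result follows by induction. ∎

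*Lemma 3:* Let $(w,v)$ be a sawtooth with $e$ teeth and tolerance $\tau\le1/2$. For all sufficiently small $\eta>0$, its double is a sawtooth with $4e-1$ teeth and tolerance $6\tau$.

*Proof:* The function $w(S_i)$ vanishes on the segment $p_{i-1}p_i$, and $v(S_i)$ is nonconstant there. Hence these two functions are affine coordinates on the plane. By properties 1 and 2, no other nonempty subtree has gain zero at both ends of the segment. All the others therefore have negative gain in its relative interior.

Write $(A,B)$ for the subtree of $B_{j+1}$ consisting of the root, $A$ in the left branch, and $B$ in the right branch. Put $a=w^L(A)/\eta$ and $b=w^R(B)/\eta$. Then
$$w'(A,B)=\eta(a+b-1),\qquad v'(A,B)=[3v(A)+a+1]+[3v(B)-b-1],\tag{4}$$
where a bracket is omitted if its subtree is empty. The new list of $4e-1$ distinct subtrees is
$$(S_1,\emptyset),\ (S_1,S_1),\ (\emptyset,S_1),\ (S_2,S_1),\ (S_2,\emptyset),\ \dots,\ (\emptyset,S_e).$$
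The new points are $E^-,P_1^-,P_1^+,Q_1^-,Q_1^+,P_2^-,\dots,P_e^+,E^+$, defined as follows.

*Along a side.* Take $A=B=S_i$, so that $b-a=3v(S_i)$. Define $P_i^-$ by $(a,b)=(1,0)$ and $P_i^+$ by $(a,b)=(0,1)$. At these points $v(S_i)$ equals $-1/3$ and $1/3$, respectively. As $\eta\to0$ they tend to points in the relative interior of the segment $p_{i-1}p_i$.

*Near a corner.* Take $A=S_{i+1}$ and $B=S_i$. Define $Q_i^-$ by $(a,b)=(0,1)$ and $Q_i^+$ by $(a,b)=(1,0)$. By property 2 these points exist for small $\eta$ and tend to $p_i$. There $v(S_i)>1/2$ and $v(S_{i+1})<-1/2$, so
$$w^L(S_i)/\eta=b-3v(S_i)<0,\qquad w^R(S_{i+1})/\eta=a+3v(S_{i+1})<0.$$

*At the ends.* With $A=B=S_1$, define $E^-$ by $a=1$ and $v(S_1)=v(S_1,p_0)$. Then $b<0$. With $A=B=S_e$, define $E^+$ by $b=1$ and $v(S_e)=v(S_e,p_e)$. Then $a<0$. These points tend to $p_0$ and $p_e$.

For small $\eta$, at each new point every nonempty left subtree other than $A$ has negative gain, and so does every nonempty right subtree other than $B$. It follows from (4) that the largest $w'$-gain of a nonempty subtree is zero. It is attained exactly by $(A,\emptyset)$ and $(A,B)$ when $(a,b)=(1,0)$, and exactly by $(A,B)$ and $(\emptyset,B)$ when $(a,b)=(0,1)$. At $E^-$ it is attained only by $(S_1,\emptyset)$, and at $E^+$ only by $(\emptyset,S_e)$. This is property 1.

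At each new corner, the gradients of the two gains span the same space as those of $w^L(A)$ and $w^R(B)$, which are independent. This is property 2.

Finally, (4) gives the following values of $v'$ at the two ends of each new side.

| subtree | from, to | $v'$ on this side | end values |
|---|---|---|---|
| $(S_i,\emptyset)$ | $Q_{i-1}^+$ (or $E^-$), $P_i^-$ | $3v(S_i)+2$ | within $3\tau$ of $-1$; exactly $1$ |
| $(S_i,S_i)$ | $P_i^-$, $P_i^+$ | $3v(S_i)$ | exactly $-1$; exactly $1$ |
| $(\emptyset,S_i)$ | $P_i^+$, $Q_i^-$ (or $E^+$) | $3v(S_i)-2$ | exactly $-1$; within $3\tau$ of $1$ |
| $(S_{i+1},S_i)$ | $Q_i^-$, $Q_i^+$ | $3v(S_{i+1})+3v(S_i)+a-b$ | within $6\tau$ of $-1$; within $6\tau$ of $1$ |

The estimates are strict for small $\eta$, by continuity. This is property 3. ∎

*Lemma 4:* Let $\ell_0,\ell_1,\ell_2$ be affine functions on the plane that agree at $p$ and have affinely independent gradients. Let $D$ be a closed disc centered at $p$. If the triples $(\ell_i')$ and $(\ell_i'')$ are close enough to $(\ell_i)$, then $D$ contains a point at which both $\max_i\ell_i'$ and $\max_i\ell_i''$ are attained at least twice.

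*Proof:* Let $y_i$ be the point where the two functions other than $\ell_i$ both equal $\ell_i+c$. Fix $c>0$ so small that all three points lie in the interior of $D$. Define $p'$ and $y_i'$ in the same way from the primed triple. If both triples are close enough to $(\ell_i)$, these four points lie in $D$, and $\ell_i''$ is not maximal in its triple at $y_i'$.

Choose $i$ such that $\ell_i''$ is maximal at $p'$. The primed maximum is attained at least twice along the whole segment from $p'$ to $y_i'$. At the last point of this segment where $\ell_i''$ is maximal, the double-primed maximum is also attained at least twice. ∎
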